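# Hitting Time Isomorphism by Discounting and Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the hitting time isomorphism of Boock, Akgül, Çelikok and Kandemir. Their result characterizes when expected hitting times are linear functionals of Hilbert-space displacements, and shows that well-conditioned representations of this kind agree up to a bounded linear isomorphism. We prove both parts at full strength. Existence follows from dividing a discounted residual bound by the discounted hitting time. This needs no martingale, no preliminary finiteness argument, and no tail estimate. Identifiability follows from one norm comparison on finite sums, which covers states, actions, and policies together. The first argument also gives a relative error bound for approximate representations. Finally, we show that the conditioning hypothesis is redundant in finite dimension and cannot be dropped in general.

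## 1 Introduction

A foundation policy is trained on reward-free trajectories and later directed to goals it has not seen. One way to do this is to embed states in a Hilbert space whose geometry reflects travel time [2]. Boock et al. [1] give this approach a directed form through the identity $V^\pi(x,g)=\langle\phi(g)-\phi(x),\omega_g\rangle$, where $V^\pi(x,g)$ is the expected time to reach $g$ from $x$. Their main result has two parts. Firstly, when the latent dynamics are linear, the identity holds exactly when an adjoint equation is solvable [1, Theorem 2.2]. Secondly, two well-conditioned representations satisfying it are related by a unique isomorphism, which also matches their dynamics [1, Theorem 2.3]. We know of no later proof of this result.

The related arguments fall into three families. *Drift arguments* turn expected one-step progress into a hitting time. The additive drift theorem [3, 4] and the residual bounds for shortest path problems [5] belong here. So does the existence proof in [1], which builds a stopped martingale, deduces that the hitting time is finite, and then shows that a tail term vanishes. The elementary drift proof of Lengler and Steger, presented in [4, Theorem 1], avoids the martingale but keeps the other two stages. *Inversion arguments* identify two embeddings by inverting their readout maps, as Roeder et al. [6] do in finite dimension. The identifiability proof in [1] shows that two readout operators have the same closed range, inverts them there, and then passes the resulting map through Bochner integrals, once for policies and once for actions. *Matrix arguments* [7, 8] give explicit formulas for hitting times of finite chains. Table 1 lists the steps that we remove.

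**Table 1:** Steps required by each proof (✓ required, ✗ not required, – outside its scope). The first three columns concern existence and the last three concern identifiability.

| Proof | Stopped martingale | Separate finiteness step | Tail estimate | Equality of closed ranges | Inverse of a readout map | Separate passes for the dynamics |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| Elementary drift proof [4] | ✗ | ✓ | ✓ | – | – | – |
| Roeder et al. [6] | – | – | – | – | ✓ | – |
| Boock et al. [1] | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| **This work** | ✗ | ✗ | ✗ | ✗ | ✗ | ✗ |

Two changes account for the savings. For existence (Theorem 2.2), we bound the *ratio* of the candidate to the discounted hitting time. The ratio has a limit whether or not the true hitting time is finite, so one limit proves finiteness and equality together. For identifiability (Theorem 2.3), we count state–action and state–policy pairs as additional states *before* constructing the isomorphism. All three of its asserted identities then hold by definition.

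We keep two observations from [1]: the adjoint equation is a Poisson equation, and the two readout operators agree on corresponding displacements. Both are rederived below. Our tools are classical. Letting a discount tend to one is standard in dynamic programming [9]. Defining an operator through a norm inequality is the device in the proof of Douglas's lemma [10]. Lemma B.1 is a form of the additive drift theorem, and we do not claim its statement as new. Our contribution is the shorter route, which uses no result from the cited works.

## 2 Displacement Geometry from Scalar Readouts

### 2.1 Problem statement

Let $(\mathcal X,\mathcal A,\mathcal P)$ be a controlled Markov process (CMP) with Borel state and action spaces and transition kernel $\mathcal P$. A policy $\pi$ induces a Markov chain $(X_t)$. For a goal $g$, write
$$T_g:=\inf\{t\ge0:X_t=g\},\qquad V^\pi(x,g):=\mathbb E_x[T_g]\in[0,\infty].$$
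Hilbert spaces are real and feature maps are measurable. Some statements in [1] are restricted to policies supported by the behavior policy. That restriction plays no role here, so we allow all policies.

**Definition 2.1 (Sufficient representation [1]).** A triple $(\mathcal H,\phi,\mathcal K)$, consisting of a Hilbert space, a map $\phi:\mathcal X\to\mathcal H$, and bounded operators $\mathcal K_a$ on $\mathcal H$, is *sufficient* if
$$\mathcal K_a\phi(x)=\mathbb E_{x'\sim\mathcal P(\cdot|x,a)}[\phi(x')]\qquad\text{for all }x,a.$$
We say that $\mathcal K_\pi$ is *defined* if there is a bounded operator $\mathcal K_\pi$ with
$$\mathcal K_\pi\phi(x)=\mathbb E_{a\sim\pi(\cdot|x)}[\mathcal K_a\phi(x)]\qquad\text{for all }x.$$

### 2.2 The Methodology: Discounting and Contrasts

The next two statements are those of [1], with the same numbers. Their proofs are in Appendix C. The first says that a linear readout measures the time to the goal exactly when it advances by one unit per step on average.

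**Theorem 2.2 (Existence).** *Let $(\mathcal H,\phi,\mathcal K)$ be sufficient, with $\phi$ bounded. Fix a goal $g$, a policy $\pi$ for which $\mathcal K_\pi$ is defined, and a vector $\mathbf w_{\mathbf 1}$ with $\langle\phi(x),\mathbf w_{\mathbf 1}\rangle=1$ for all $x\ne g$. Then some $\omega\in\mathcal H$ satisfies*
$$V^\pi(x,g)=\langle\phi(g)-\phi(x),\omega\rangle\qquad\text{for all }x\in\mathcal X\tag{1}$$
*if and only if $\mathbf w_{\mathbf 1}$ lies in the range of $(\mathcal K_\pi-I)^*$ on the transient feature span, that is, some $\omega\in\mathcal H$ satisfies*
$$(\mathcal K_\pi-I)^*\omega-\mathbf w_{\mathbf 1}\ \perp\ \overline{\operatorname{span}}\{\phi(x):x\neq g\}.\tag{2}$$

Condition (2) spells out the transient-span convention of [1]. We show that (1) and (2) have the same solutions $\omega$. Finiteness of $V^\pi$ is not assumed. The second statement compares two representations of the same hitting times.

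**Theorem 2.3 (Identifiability).** *Let $(\mathcal H,\phi,\mathcal K)$ and $(\mathcal H^\star,\phi^\star,\mathcal K^\star)$ be sufficient representations of one CMP. For a fixed $x_0\in\mathcal X$, put*
$$\mathcal D:=\overline{\operatorname{span}}\{\phi(g)-\phi(x_0):g\in\mathcal X\},\qquad \mathcal D^\star:=\overline{\operatorname{span}}\{\phi^\star(g)-\phi^\star(x_0):g\in\mathcal X\}.$$
*Suppose that a policy $\pi_{\rm sep}$, vectors $\omega_h\in\mathcal H$ and $\omega_h^\star\in\mathcal H^\star$, and a probability measure $\nu$ on $\mathcal X$ satisfy the following.*

*(i) For all $x,h\in\mathcal X$,*
$$V^{\pi_{\rm sep}}(x,h)=\langle\phi(h)-\phi(x),\omega_h\rangle=\langle\phi^\star(h)-\phi^\star(x),\omega^\star_h\rangle.$$

*(ii) The formulas $(Ad)(h):=\langle d,\omega_h\rangle$ and $(Bd^\star)(h):=\langle d^\star,\omega_h^\star\rangle$ give operators $A:\mathcal D\to L^2(\nu)$ and $B:\mathcal D^\star\to L^2(\nu)$ that are bounded and bounded below.*

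*Then exactly one bounded linear isomorphism $M:\mathcal D\to\mathcal D^\star$ satisfies*
$$M(\phi(g)-\phi(x))=\phi^\star(g)-\phi^\star(x)\qquad\text{for all }x,g.\tag{3}$$
*For all $x,g$, all actions $a$, and all policies $\pi$ for which $\mathcal K_\pi$ and $\mathcal K^\star_\pi$ are defined, it also satisfies*
$$M(\phi(g)-\mathcal K_a\phi(x))=\phi^\star(g)-\mathcal K_a^\star\phi^\star(x),\tag{4}$$
$$M(\phi(g)-\mathcal K_\pi\phi(x))=\phi^\star(g)-\mathcal K_\pi^\star\phi^\star(x).\tag{5}$$

The proof uses *contrasts*, meaning finite linear combinations whose coefficients sum to zero. The map $M$ keeps the coefficients of a contrast and replaces $\phi$ by $\phi^\star$. The proof also shows that the arguments of $M$ in (4) and (5) belong to $\mathcal D$, which is left implicit in [1]. The features may be unbounded, and $\nu$ need not have full support.

## 3 Theoretical Analysis

We add two complements, one on approximate dynamics and one on the role of hypothesis (ii). Neither is needed for Theorems 2.2 and 2.3.

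### 3.1 Consistency Analysis

Fix $\pi$ and $g$. On bounded measurable functions on $\mathcal X\setminus\{g\}$, with the supremum norm, define the killed transition operator
$$(Qf)(x):=\mathbb E_x\big[f(X_1)\,\mathbf 1\{X_1\ne g\}\big].$$
The inequality behind Theorem 2.2 applies unchanged when the latent dynamics are inexact.

**Theorem 3.1 (Relative error).** *Let $\phi$ be bounded. Suppose that a bounded operator $\mathcal T$ and a vector $\omega$ satisfy, for all $x\neq g$,*
$$\|\mathbb E_x[\phi(X_1)]-\mathcal T\phi(x)\|\le\epsilon,\qquad\langle(\mathcal T-I)\phi(x),\omega\rangle=1.$$
*Put $\widehat V(x):=\langle\phi(g)-\phi(x),\omega\rangle$. Then, reading division by $\infty$ as giving $0$,*
$$\sup_{x\ne g}\left|\frac{\widehat V(x)}{V^\pi(x,g)}-1\right|\le\epsilon\|\omega\|.$$
*If $I-Q$ has a bounded inverse, then $\|\widehat V-V^\pi(\cdot,g)\|_\infty\le\epsilon\|\omega\|\,\|(I-Q)^{-1}\|$.*

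For bounded features this contains the approximation bound [1, Theorem 3.3], as we check in Appendix C.3. The horizon factor in that bound is needed only to convert relative error into absolute error.

### 3.2 Finite Dimension Analysis

In finite dimension the isomorphism has a geometric explanation: each representation places the states at the vertices of a simplex.

**Proposition 3.2 (Simplex geometry).** *Suppose that $V^\pi(x,g)=\langle\phi(g)-\phi(x),\omega_g\rangle$ for all $x,g$, and that $\dim\mathcal D<\infty$. Then $|\mathcal X|=\dim\mathcal D+1$, and the vectors $\phi(g)-\phi(x_0)$, $g\ne x_0$, form a basis of $\mathcal D$. Consequently, Theorem 2.3 holds without (ii) if either displacement space is finite-dimensional. In general, (ii) cannot be dropped.*

The proof rests on the classical first-passage equations [7]. For an irreducible chain on $n$ states, [8, Theorem 1.1] gives an explicit displacement formula with $n-1$ coordinates. By the proposition, no exact displacement formula has fewer.

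## 4 Open Questions and Scientific Impact

Our proofs separate the two ingredients of the hitting time isomorphism. Existence comes from positivity of the killed transition operator. Identifiability comes from norm equivalence and the fact that averaging preserves constants. We have not revisited the regression bounds in [1, Theorems 3.4 and 3.5].

Proposition 3.2 shows that a $d$-dimensional encoder can represent all hitting times exactly only when there are at most $d+1$ states. Applications to larger environments therefore depend on approximation. It would be useful to know which chains admit low-dimensional displacement representations with small relative error.

## A Basic Linear Analysis Concepts

An operator $A$ is *bounded and bounded below* if $m\|d\|\le\|Ad\|\le L\|d\|$ for all $d$, with constants $0<m\le L<\infty$. We use three textbook facts.

- A vector mean satisfies $\langle\mathbb E[Y],v\rangle=\mathbb E[\langle Y,v\rangle]$.
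- A closed subspace of a Hilbert space satisfies $\mathcal D^{\perp\perp}=\mathcal D$.
- A linear bijection between dense subspaces of Hilbert spaces, bounded in both directions, extends by continuity to a bounded isomorphism. Indeed, the map and its inverse both extend, and their compositions are the identity by density.

## B Auxiliary Lemma

Fix $\pi$ and $g$, let $Q$ be as in Section 3.1, and write $V:=V^\pi(\cdot,g)$ on $\mathcal X\setminus\{g\}$. The operator $Q$ is positive and has norm at most one. The Markov property gives $(Q^t1)(x)=\mathbb P_x(T_g>t)$, so
$$V=\sum_{t\ge0}Q^t1.\tag{6}$$

**Lemma B.1 (Ratio bound).** *With the convention $f(x)/\infty=0$, every bounded measurable $f$ on $\mathcal X\setminus\{g\}$ satisfies*
$$\|f/V-1\|_\infty\le\|f-Qf-1\|_\infty .$$

*Proof.* For $0<\gamma<1$, the operator $R_\gamma:=\sum_{t\ge0}\gamma^tQ^t$ is positive and inverts $I-\gamma Q$. Put $V_\gamma:=R_\gamma1\ge1$. Then, pointwise,
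$$|f-V_\gamma|=|R_\gamma(f-\gamma Qf-1)|\le\|f-\gamma Qf-1\|_\infty\,V_\gamma .$$
Divide by $V_\gamma$ and let $\gamma\uparrow1$. By (6), $V_\gamma\uparrow V$ pointwise, which gives the claim. ∎

## C Main Results

### C.1 Proof of Theorem 2.2

Fix $\omega$ and put $f(x):=\langle\phi(g)-\phi(x),\omega\rangle$. This function is bounded and vanishes at $g$. Hence Definition 2.1 gives $Qf(x)=\langle\phi(g)-\mathcal K_\pi\phi(x),\omega\rangle$ for $x\ne g$, and so
$$(f-Qf-1)(x)=\langle\phi(x),(\mathcal K_\pi-I)^*\omega-\mathbf w_{\mathbf 1}\rangle .$$
Thus (2) says that $f=1+Qf$, while (1) says that $f=V$.

**Necessity.** By (6), $V=1+QV$.

**Sufficiency.** If $f=1+Qf$, Lemma B.1 gives $f/V=1$. So $V$ is finite and equals $f$. ∎

### C.2 Proof of Theorem 2.3

Enlarge $\mathcal X$ to a set $\mathcal Z$ by adjoining all pairs $(x,a)$ and $(x,\pi)$ occurring in (4) and (5). Set $\phi(x,a):=\mathcal K_a\phi(x)$ and $\phi(x,\pi):=\mathcal K_\pi\phi(x)$. A *contrast* is a finitely supported $c:\mathcal Z\to\mathbb R$ with $\sum_zc(z)=0$, and we write $\phi(c):=\sum_zc(z)\phi(z)$. Use the same notation for $\phi^\star$.

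Suppose that $z\mapsto\langle\phi(z),v\rangle-\langle\phi^\star(z),v^\star\rangle$ is constant on $\mathcal X$. Averaging over $x'\sim\mathcal P(\cdot|x,a)$ and then over $a\sim\pi(\cdot|x)$ shows that it is constant on $\mathcal Z$. Therefore
$$\langle\phi(c),v\rangle=\langle\phi^\star(c),v^\star\rangle\qquad\text{for every contrast }c.$$
This applies to $(v,0)$ for every $v\perp\mathcal D$, so $\phi(c)\in\mathcal D$. Likewise $\phi^\star(c)\in\mathcal D^\star$. By (i) it also applies to every $(\omega_h,\omega_h^\star)$, so $A\phi(c)=B\phi^\star(c)$. If $m$ and $L$ are common lower and upper bounds for $A$ and $B$ in (ii), then
$$\frac mL\,\|\phi(c)\|\le\|\phi^\star(c)\|\le\frac Lm\,\|\phi(c)\| .$$
Hence $\phi(c)\mapsto\phi^\star(c)$ is a well-defined linear bijection, bounded in both directions, between subspaces containing the generators of $\mathcal D$ and $\mathcal D^\star$. It extends by continuity to an isomorphism $M:\mathcal D\to\mathcal D^\star$.

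The contrast $\delta_g-\delta_z$ gives (3), (4), and (5) for $z=x$, $(x,a)$, and $(x,\pi)$, respectively. Uniqueness holds because (3) prescribes $M$ on the generators of $\mathcal D$. ∎

### C.3 Proof of Theorem 3.1

The function $\widehat V$ is bounded and vanishes at $g$. For $x\ne g$,
$$(\widehat V-Q\widehat V-1)(x)=\langle\mathbb E_x[\phi(X_1)]-\mathcal T\phi(x),\omega\rangle ,$$
which is at most $\epsilon\|\omega\|$ in absolute value. Lemma B.1 gives the first bound. If $I-Q$ has a bounded inverse, the lemma applied to $f=(I-Q)^{-1}1$ gives $V=f\le\|(I-Q)^{-1}\|$. Multiplying the first bound by $V$ gives the second. ∎

In [1, Theorem 3.3], the capacity assumption is our first hypothesis, because orthogonal projection commutes with taking means. That theorem also assumes that $\mathcal T$ preserves $\operatorname{span}\{\phi(g)\}$, and that $\omega\in\mathcal H_Q:=\phi(g)^\perp$ solves $(\mathcal T_Q-I)^*\omega=\mathbf w_{\mathbf 1}$, where $\mathcal T_Q$ is the compression of $\mathcal T$ to $\mathcal H_Q$. Then $\mathcal T^*$ preserves $\mathcal H_Q$, so $\mathcal T_Q^*\omega=\mathcal T^*\omega$, and our second hypothesis follows. Inserting the assumed estimate $\|(I-Q)^{-1}\|\le C_H/(1-\rho(\mathcal T_Q))$, where $\rho$ is the spectral radius, yields the bound stated there.

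### C.4 Proof of Proposition 3.2

We may assume $|\mathcal X|\ge2$. Let $P$ be the transition operator of $\pi$. By the strong Markov property, the mean return time $r_g:=1+\mathbb E_g[V^\pi(X_1,g)]$ is at most $V^\pi(g,y)+V^\pi(y,g)<\infty$ for any $y\ne g$. Conditioning on the first step gives
$$(I-P)V^\pi(\cdot,g)=1-r_g\mathbf 1_{\{g\}}.$$
For $g\ne x_0$, put $u_g:=V^\pi(\cdot,g)-V^\pi(\cdot,x_0)$. The functions $(I-P)u_g=r_{x_0}\mathbf 1_{\{x_0\}}-r_g\mathbf 1_{\{g\}}$ are linearly independent. Since $I-P$ annihilates constants, the $u_g$ together with the constant $1$ are linearly independent.

All of these functions have the form $x\mapsto b+\langle\phi(x)-\phi(x_0),v\rangle$ with $b\in\mathbb R$ and $v\in\mathcal D$. Hence $|\mathcal X|\le\dim\mathcal D+1$. The $|\mathcal X|-1$ vectors $\phi(g)-\phi(x_0)$, $g\ne x_0$, span $\mathcal D$, so equality holds and they form a basis.

Now assume (i), with one displacement space finite-dimensional. Then $\mathcal X$ is finite, so both spaces are finite-dimensional and have such bases. Matching the bases gives the unique isomorphism satisfying (3). Equations (4) and (5) are finite convex combinations of instances of (3).

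For the last claim, take $\mathcal X=\{1,2,\dots\}$ with one action, which moves from any state to $y$ with probability $p_y=2^{-y}$. Then $V^\pi(x,g)=1/p_g$ for $x\ne g$. For a bounded positive sequence $s$, define on $\mathbb R\oplus\ell^2$
$$\phi^s(x):=(1,s_xe_x),\qquad\mathcal K^s(b,u):=b\Big(1,\sum_yp_ys_ye_y\Big),\qquad\omega_g^s:=\Big(0,\frac{e_g}{p_gs_g}\Big),$$
where $(e_x)$ is the standard basis of $\ell^2$. Each such representation is sufficient and satisfies the hitting-time identity in (i). The displacement $\phi^s(n+1)-\phi^s(n)$ has norm $\sqrt2$ when $s\equiv1$, and its norm tends to zero when $s_x=1/x$. No bounded isomorphism can therefore satisfy (3) for this pair of representations. ∎
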